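# A Sharp $m^{5/3}$ Law for Hard-Thresholded Evolution Strategies with $m$ Irrelevant Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Natural Evolution Strategies with Hard-Thresholding (NESHT) keep the $k$ largest policy weights after every update, in order to ignore irrelevant features. The existing guarantee needs a population larger than the dimension, and it does not show that a relevant feature is ever selected. We ask how many episodes selection takes with a small population, and which $k$ makes it fastest. Append $m$ Gaussian noise features to any finite-horizon environment with bounded observations and returns, and run NESHT with a linear policy, normalized fitness and a population of at most $m^{1-\delta}$. With $o(mk+m^2/\sqrt k)$ episodes, it does no better than a policy that ignores its observations, whatever the learning rate and perturbation size. For $m^{2/3}\le k\le m^{1-\delta}$, a budget just above $mk$ lets it follow the exact policy gradient flow. The optimal cost is therefore of order $m^{5/3}$, with no logarithmic gap. It requires keeping about $m^{2/3}$ weights, even if only one feature is relevant. Without thresholding the cost is $m^2$, and with a large enough population it falls to $O(m\log m)$.

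## 1 Introduction

Evolution Strategies (ES) train a policy from the returns of randomly perturbed copies of it, which makes them attractive when rewards are sparse or delayed [Salimans et al., 2017]. Irrelevant inputs are a weakness, since a weight on such an input turns it into action noise. Gao et al. [2024] demonstrated this by appending Gaussian noise to Mujoco observations. Their remedy, NESHT, adds hard-thresholding to Natural Evolution Strategies (NES). They bound the cost of reaching a stationary point of the smoothed fitness by $O(d^3\sigma^{-6}\varepsilon^{-6})$ episodes, with a population of order $d\sigma^{-2}\varepsilon^{-2}$. That thresholding selects the relevant features is a hypothesis of their paper, supported by experiments.

However, practical populations are often far smaller than the dimension. A single update is then almost pure noise, so the retained weights are at first chosen almost at random. Langford et al. [2009] already noted that frequent rounding can erase a coordinate before its signal accumulates. Analyses of stochastic hard-thresholding usually rely on restricted convexity, together with control of the gradient noise or growing batches [Nguyen et al., 2017; Zhou et al., 2018]. Damadi and Shen [2022] prove convergence of the objective values at a fixed batch size. The closest zeroth-order work is by de Vazelhes et al. [2022], who find how many random directions their contraction bound requires. To our knowledge, the time that the algorithm actually needs in the small-population regime has not been determined.

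This work determines that time for the noise model of Gao et al., with no convexity or continuity assumption on the environment. The results are summarized below, where $n$ is the population size and $d=\Theta(m)$ is the number of weights.

| Method | Episodes needed |
|---|---|
| NES without thresholding | $m^2$ |
| NESHT keeping a fixed fraction of the weights, any $n$ | at least $m^2$ |
| NESHT, $n\le m^{1-\delta}$, $m^{2/3}\le k\le m^{1-\delta}$ | $mk$ |
| NESHT, $n\le m^{1-\delta}$, $k\le m^{2/3}$ | at least $m^2/\sqrt k$ |
| **NESHT, $n\le m^{1-\delta}$, best $k$** | $\mathbf{m^{5/3}}$ |
| NESHT, $n\gg m\log m$, constant $k$ | at most $m\log m$ |
| Any search over linear policies that sees only returns | at least $m$ |

Some ingredients have precedents. Hoy et al. [2026] describe the random walk of dense ES in uninformative directions, and Sarkar et al. [2025] identify $d^{-1/2}$ as the critical perturbation scale. Quadratic dimension dependence is familiar in noisy derivative-free optimization [Shamir, 2013]. Our contribution is the analysis of the competition for the $k$ places in the support. It counts crossings of reflected random walks, in the spirit of Lévy's downcrossing theorem [Mörters and Peres, 2010].

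## 2 Preliminaries

**Environment.** An episode has $H$ steps. At step $h$ the environment shows $x_h\in\mathbb R^r$, with $|x_h|\le1$, and receives an action $a_h\in\mathbb R^p$. It ends with a return $R\in[-1,1]$. Transitions and returns are arbitrary measurable kernels of the history. Write $J(W,\Sigma)$ for the expected return of the Gaussian policy $a_h\sim\mathcal N(Wx_h,\Sigma)$.

**Irrelevant features.** The agent also sees independent vectors $z_h\sim\mathcal N(0,I_m)$ and plays $a_h=Wx_h+Vz_h$. Its parameter $\theta=(W,V)$ has $d=p(r+m)$ coordinates, of which those of $W$ are *relevant*. The fitness and the smoothed fitness are
$$F(\theta)=J(W,VV^\top),\qquad F_\sigma(\theta)=\mathbb E\,F(\theta+\sigma U),\quad U\sim\mathcal N(0,I_d).$$

**Notation.** We fix $H,p,r$ and let $m\to\infty$. The norm $|\cdot|$ is Euclidean or Frobenius. Constants $c,C>0$ may depend on all fixed parameters, but not on $m$. We write $f\gg g$ for $f/g\to\infty$. A quantity is *negligible* if it is $O(m^{-q})$ for every $q$, uniformly in the current state.

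## 3 Learning Among Irrelevant Features

### 3.1 The algorithm

Start from $\theta_0=0$. In generation $t$, draw $U_1,\dots,U_n\sim\mathcal N(0,I_d)$, run one episode with each $\theta_t+\sigma U_i$, and convert the returns $R_i$ into fitness scores $y_i$. Then set
$$\theta_{t+1}=\operatorname{trunc}\Big(\theta_t+\frac{\alpha}{n\sigma}\sum_{i=1}^n y_iU_i,\ k\Big),$$
where trunc keeps the $k$ entries of largest magnitude. The choice $k=d$ gives NES. A run of $T$ generations costs $M=nT$ episodes.

### 3.2 Failure and success

**Blindness.** Let $J_0=\sup_{\Sigma\succeq0}J(0,\Sigma)$ be the best value of a policy with $W=0$. A run is *blind* if
$$\max\{F(\theta_T),F_\sigma(\theta_T)\}\le J_0+o_P(1).$$

**Tracking.** Fix $\sigma_0,\tau>0$ and take $\sigma=\sigma_0/\sqrt m$ and $\alpha=\tau/T$. This radius keeps the action noise caused by the perturbations bounded. Let $\bar W$ be the policy gradient flow of the clean problem:
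$$\bar W'=\nabla_WJ(\bar W,\sigma_0^2I),\qquad \bar W(0)=0.$$
A run with these parameters *tracks the flow* if
$$\max_{t\le T}\big(|W_t-\bar W(\alpha t)|+|V_t|\big)\to0\quad\text{in probability.}$$
By Lemma 1 below, tracking implies $F_\sigma(\theta_T)\to J(\bar W(\tau),\sigma_0^2I)$.

**Example 1.** Let $H=p=r=1$ and let $x=\pm1$ be a fair sign. Set $R=1$ if $ax>0$ and $R=-1$ otherwise. Then $J_0=0$, while the value along the flow tends to the optimum $1$ as $\tau\to\infty$.

## 4 Threshold Analysis

### 4.1 Assumptions

**Assumption 1 (Normalized fitness).** The scores depend only on the generation's returns and on independent randomness, and $\sum_iy_i^2=n$.

**Remark 1.** Rescaled ranks and z-scores qualify, with any convention for ties that keeps the normalization. So do *rounded scores*, which are independent signs $y_i\in\{\pm1\}$ with means $R_i$. For win/lose returns, rounding does nothing, and the method is exactly Algorithm 1 of Gao et al. with one rollout per perturbation. Our lower bounds allow any normalized scores, and our upper bounds use rounded ones. Assumption 1 is in force throughout.

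**Assumption 2 (Small population).** For a fixed $\delta\in(0,1/3)$, we have $n\le m^{1-\delta}$.

### 4.2 Smoothness

Although $F$ may be discontinuous, the irrelevant features make $F_\sigma$ very regular. Put $\Sigma_\theta=VV^\top+\sigma^2mI$.

**Lemma 1.** *For every $\sigma>0$, we have $F_\sigma(\theta)=J(W,\Sigma_\theta)+O(1/m)$. On $\{\Sigma\succeq\sigma_0^2I\}$, the gradient of $J$ is bounded and Lipschitz. If $\sigma=\sigma_0/\sqrt m$, then for every $\theta$ and every column $v$ of $V$,*
$$\|\nabla^2F_\sigma\|_{\rm op}\le C,\qquad \nabla_WF_\sigma=\nabla_WJ(W,\Sigma_\theta)+O(m^{-1/2}),\qquad |\nabla_vF_\sigma|\le C|v|.$$

*Proof.* See Appendix A.1.

### 4.3 Comparison with pure noise

Define
$$\nu=\frac{\alpha}{\sigma\sqrt n},\qquad \Theta_t=\frac{\theta_t}{\nu},\qquad \xi_t=\frac1{\sqrt n}\sum_iy_iU_i,\qquad \mu=\sqrt{\frac nm},\qquad \lambda=\mu^2T=\frac Mm .$$
Then $\Theta_{t+1}=\operatorname{trunc}(\Theta_t+\xi_t,k)$. Write $\mathbb E_t$ for expectation given the history at time $t$, and let $b_t=\mathbb E_t\xi_t$ be the drift.

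Let $P$ be the law of the algorithm. Let $Q$ be the law of the same recursion with independent $\mathcal N(0,I_d)$ increments. The dynamics under $Q$ commute with signed permutations of the coordinates.

**Lemma 2.** *Start from any state and consider the next $t$ increments, where $nt\le m^4$. The following hold up to negligible additive errors.*

*(a) If $\mu^2t\le\log^{-6}m$, every $[0,1]$-valued function $\psi$ of the increments satisfies $\frac12\mathbb E_Q\psi\le\mathbb E_P\psi\le2\mathbb E_Q\psi$.*

*(b) Every event $\mathcal A$ determined by the increments satisfies $P(\mathcal A)\le e^{C\mu^2t}\sqrt{Q(\mathcal A)}$.*

*(c) If $n\le m$, one increment satisfies $|\mathbb E\xi|\le C\mu$, $|\mathbb E\xi_i\xi_j-\mathbf 1_{i=j}|\le C\mu$ and $\mathbb E\xi_i^4\le C$.*

*Proof.* See Appendix A.2.

Part (a) is multiplicative, so it also controls rare events, such as a given coordinate entering the support.

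### 4.4 Turnover of the support

Under Assumption 2, set
$$\Lambda=\log m,\qquad A=\frac1{\mu\Lambda^5},\qquad \ell=\lceil A^2\Lambda^2\rceil .$$
Then $\Lambda\ll A\ll1/\mu$, and Lemma 2(a) applies to windows of $\ell$ steps.

A coordinate completes a *climb* when its magnitude reaches $A$ for the first time since it was last at most $\Lambda$. It *launches* at time $t$ if it is zero at time $t$ and reaches magnitude $A$ within $\ell$ steps, without being zero again. The sign of the launch is the coordinate's sign on arrival. Distinct launches end in distinct climbs.

Let $\pi_t$ be the $Q$-probability, from the state $\Theta_t$, that a given zero coordinate launches with a given sign. By symmetry, $\pi_t$ depends on neither choice, and it is a permutation-invariant function of $\Theta_t$.

**Lemma 3.** *Let Assumption 2 hold and let $k\le m^{1-\delta}$. Fix $t_0$ and $t\ge\ell$. With $S_u$ the set of kept coordinates at time $u$, put*
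$$D=\mathbb E_{t_0}\sum_{u=t_0}^{t_0+t-1}\sum_{i\in S_u}|b_{u,i}|\ \le\ C\mu t\sqrt k .$$
*The following hold up to negligible additive errors.*

*(a) The conditional expected number of climbs in $(t_0,t_0+t]$ is at most $C(k\sqrt t+D)/A$.*

*(b) A coordinate that is zero at time $u$ launches with a given sign with conditional probability in $[\pi_u/2,2\pi_u]$. Consequently,*
$$\sum_{u=t_0}^{t_0+t-\ell}\mathbb E_{t_0}\pi_u\le \frac{C(k\sqrt t+D)}{mA}.$$

*(c) For each coordinate, the expected number of climbs up to any given time that do not end a launch is $o(1)$ times its expected number of climbs up to that time.*

*Proof.* See Appendix A.3.

### 4.5 Episode thresholds

**Theorem 1 (Lower bound).** *For every environment and every $\alpha,\sigma>0$, possibly depending on $m$:*

*(a) If $k\ge m^{2/3}$ and $M=o(mk)$, the run is blind, for every population size.*

*(b) If $k\le m^{2/3}$, Assumption 2 holds and $M=o(m^2/\sqrt k)$, then $P(W_T=0)\to1$ and the run is blind.*

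**Theorem 2 (Matching upper bound).** *Let Assumption 2 hold and use rounded scores. If $m^{2/3}\le k\le m^{1-\delta}$ and $mk\ll M\le m^2$, then NESHT tracks the flow in every environment.*

*Proofs.* See Appendices A.4 and A.5.

**Corollary 1.** *Under Assumption 2, every choice of $(\alpha,\sigma,k)$ is blind when $M=o(m^{5/3})$. The choice $k=\lceil m^{2/3}\rceil$ with rounded scores tracks the flow when $m^{5/3}\ll M\le m^2$, even with $n=1$. If $k/m^{2/3}$ tends to $0$ or to $\infty$, blindness persists for some budget $M\gg m^{5/3}$.*

**Remark 2 (Origin of the exponent).** The following heuristic guides the proofs. Each retained weight performs a reflected random walk, so the support offers about $k\sqrt T$ vacancies. A relevant coordinate wins a share $1/m$ of them, and it survives each win with probability about $\mu$. Selection then needs $M\gg m^3/k^2$. The signal $\mu T$ must also exceed the retained noise $\sqrt{kT}$, which needs $M\gg mk$. The two demands meet at $k=m^{2/3}$. An environment that punishes action noise can create extra vacancies, and Theorem 1(b) shows that this cannot improve the optimum.

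The next two results place $m^{5/3}$ among the alternatives.

**Theorem 3.** *With rounded scores, each of the following tracks the flow in every environment.*

*(a) NES, if $T\to\infty$ and $M\gg m^2$.*

*(b) NESHT with fixed $k\ge pr$, if $M\gg m\log m$ and $T\to\infty$ slowly enough.*

*(c) The variant $\tilde\theta_{t+1}=\tilde\theta_t+\nu\xi_t$, $\theta_t=\operatorname{trunc}(\tilde\theta_t,k)$, with $\tilde\theta_0=0$ and fixed $k\ge pr$, if $T\to\infty$ and $M\gg m\log m$.*

**Proposition 1.** *Place the relevant features uniformly at random among the $r+m$ inputs. Any algorithm that adaptively runs $o(m)$ linear policies and sees only their returns outputs a $\theta$ with $F(\theta)\le J_0+o_P(1)$.*

*Proofs.* See Appendix A.6.

**Remark 3.** The dense accumulator in Theorem 3(c) is a known device [Xiao, 2010; Lin et al., 2020]. It works with $n=1$, so the extra factor of about $m^{2/3}$ comes from discarding the truncated weights. The averaging argument behind Proposition 1 is of the type used by Shamir [2014].

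**Remark 4 (Overall complexity).** At $\sigma=\sigma_0/\sqrt m$ and fixed accuracy, the bound of Gao et al. is $O(m^6)$ episodes, with a population of order $m^2$. Their main Mujoco comparison keeps 10% of the weights. By Theorems 1(a) and 3(a), a fixed ratio does not improve the exponent of NES in our setting, although it may improve the constant.

## 5 Conclusion

With a small population, hard-thresholding does select the relevant features, and it lowers the cost of $m$ irrelevant ones from $m^2$ to $m^{5/3}$ episodes. The best support is far larger than the relevant set, because its spare places carry out the search. Our results concern linear policies, zero initialization, normalized fitness and a constant learning rate. The exact threshold remains open for $k\ll m^{2/3}$, and for populations between $m^{1-o(1)}$ and $m\log m$.

## A Appendix

### A.1 Proof of Lemma 1

Write $\Sigma=\Sigma_\theta$ and $U=(U_W,U_V)$. Given $U$, the perturbed policy is Gaussian, with mean matrix $W+\Sigma^{1/2}B$ and covariance $\Sigma^{1/2}(I+\Delta)\Sigma^{1/2}$, where
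$$B=\sigma\Sigma^{-1/2}U_W,\qquad \Delta=\Sigma^{-1/2}\big[\sigma(VU_V^\top+U_VV^\top)+\sigma^2(U_VU_V^\top-mI)\big]\Sigma^{-1/2}.$$
We have $\|\Sigma^{-1/2}\|_{\rm op}\le1/(\sigma\sqrt m)$, so
$$\kappa:=|B|+|\Delta|\le\frac1{\sqrt m}\Big(|U_W|+2|\Sigma^{-1/2}VU_V^\top|+\frac{|U_VU_V^\top-mI|}{\sqrt m}\Big).$$
These matrices have fixed size, and $\|\Sigma^{-1/2}V\|_{\rm op}\le1$. Gaussian and chi-square tail bounds therefore give
$$\mathbb E\kappa^4\le C/m^2,\qquad P\big(\kappa>m^{-1/2}\log m\big)\text{ is negligible.}\tag{1}$$

For $|\Delta|\le1/2$, the first two derivatives of the action density in $(B,\Delta)$ have $L^1$ norm at most $C$, uniformly in $W$, $\Sigma$ and $|x|\le1$. An episode consists of $H$ such densities interleaved with fixed kernels. Hence the first two derivatives of the expected return in $(B,\Delta)$ are bounded. This proves the claim about $\nabla J$. It also gives
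$$F(\theta+\sigma U)=J+\sigma\langle\nabla_WJ,U_W\rangle+\langle\nabla_\Sigma J,\Sigma^{1/2}\Delta\Sigma^{1/2}\rangle+O(\kappa^2),\tag{2}$$
with $J$ and its derivatives evaluated at $(W,\Sigma)$. For $\kappa>1/2$, (2) holds because $F$ is bounded and the linear terms are $O(\kappa)$. Taking expectations gives $F_\sigma=J+O(1/m)$.

Now let $\sigma=\sigma_0/\sqrt m$. For a unit vector $e$, Gaussian integration by parts gives
$$\partial_eF_\sigma=\sigma^{-1}\mathbb E\big[F(\theta+\sigma U)\langle e,U\rangle\big],\qquad \partial_e^2F_\sigma=\sigma^{-2}\mathbb E\big[F(\theta+\sigma U)(\langle e,U\rangle^2-1)\big].$$
Substituting (2) and using (1) yields the formula for $\nabla_WF_\sigma$, as well as
$$\partial_e^2F_\sigma=2\langle\nabla_\Sigma J,e_Ve_V^\top\rangle+O(1)=O(1).$$
Finally, $F_\sigma$ is even in each column $v$. Thus $\nabla_vF_\sigma$ vanishes at $v=0$, and the Hessian bound gives $|\nabla_vF_\sigma|\le C|v|$. ∎

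### A.2 Proof of Lemma 2

Realize $Q$ by running every episode with the reference policy $\mathcal N(Wx,\Sigma_\theta)$, which does not depend on the perturbation. Given the past, the scores are then independent of the $U_i$. By Assumption 1, $\xi_t$ is conditionally standard Gaussian, as required.

Let $P'$ follow the true algorithm, except that it uses the reference policy whenever $\kappa>m^{-1/2}\log m$. By (1), the total variation distance between $P$ and $P'$ is negligible.

For $|q|\ge1$ and $|q|\kappa\le c$, a Gaussian integral bounds the $q$-th moment of the likelihood ratio of one action by $e^{Cq^2\kappa^2}$. Condition successively on actions and episodes. The ratio $\rho=dP'/dQ$ over $nt$ episodes then satisfies
$$\mathbb E_Q\rho^2\le e^{C\mu^2t},\qquad \mathbb E_Q\rho^{\pm\log^2m}\le e^{C\mu^2t\log^6m}.$$
The first bound uses $\mathbb E\kappa^2\le C/m$, and the second uses the cutoff on $\kappa$.

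In case (a), Markov's inequality makes $Q(\rho<1/2)$ and $\mathbb E_Q[\rho;\rho>2]$ negligible, which proves the claim. Part (b) is the Cauchy–Schwarz inequality.

For (c), apply Cauchy–Schwarz with $\mathbb E_Q(\rho-1)^2\le C\mu^2$ to $\langle e,\xi\rangle$, $\xi_i\xi_j$ and $\xi_i^4$. Passing from $P'$ to $P$ changes these moments negligibly, because $|\xi|^2\le\sum_i|U_i|^2$. ∎

### A.3 Proof of Lemma 3

**Slots.** Place the kept coordinates in $k$ slots, arbitrarily at time $0$. A coordinate keeps its slot until it is dropped, and entrants fill the vacated slots. Ties have probability zero. If coordinate $i$ occupies slot $s$ at time $t$, put
$$X_t^s=|\Theta_{t,i}|,\qquad \zeta_t^s=\operatorname{sgn}(\Theta_{t,i})\,\xi_{t,i},\qquad b_t^s=\mathbb E_t\zeta_t^s,$$
with $\operatorname{sgn}0=1$. Under $Q$, the $\zeta_t^s$ are independent standard Gaussians. An entrant is at least as large as the coordinate it replaces, and its magnitude is at most $\|\xi_t\|_\infty$. Hence
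$$|X_t^s+\zeta_t^s|\le X_{t+1}^s\le\max\{X_t^s+\zeta_t^s,\ \|\xi_t\|_\infty\}.\tag{3}$$

**A good event.** Let $\mathcal G$ be the event that the following hold throughout the run.

- **(G1)** $\|\xi_t\|_\infty\le\Lambda$. Every entry of $\Theta_t+\xi_t$ of magnitude above $\Lambda$ is then kept, since only the $k$ occupants can be that large.
- **(G2)** Every slot has $X^s\ge A$ at least once in any $\ell$ consecutive times.
- **(G3)** At each step, more than $k$ zero coordinates receive an increment of magnitude above $\log\Lambda$. Every entry of magnitude at most $\log\Lambda$ is then dropped.

Under $Q$, each condition fails in a given window with negligible probability. For (G1), use Gaussian tails. For (G2), the window contains at least $\Lambda^2/2$ disjoint blocks of $\lceil A^2\rceil$ steps. Each block independently has $\sum\zeta^s\ge A$ with probability at least $1/8$, and (3) applies. For (G3), the count is binomial with mean $m^{1-o(1)}\gg k$.

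Lemma 2(a) and a union bound show that $P(\mathcal G^c)$ is negligible, from any starting state. All variables used below have polynomially bounded second moments, so we omit the contributions of $\mathcal G^c$ to expectations.

A *descent* of a slot runs from the completion of a climb until the next time with $X^s\le\Lambda$. Let $\chi_u^s$ indicate that the step from $u$ to $u+1$ belongs to a descent. It is known at time $u$. On $\mathcal G$, the slot has a fixed occupant and increments $\zeta_u^s$ throughout a descent, except possibly at the last step. Outside descents, $X^s<A$.

**(a)** Consider a slot from the first time at or after $t_0$ with $X^s\le\Lambda$. This omits at most one climb per slot, and $k\le k\sqrt t/A$. Suppose that $K^s$ further climbs occur.

A finished descent has $\sum\zeta^s\le\Lambda-A$. An unfinished one has $\sum\zeta^s\le X^s_{t_0+t}-A$. Therefore
$$(A-\Lambda)K^s\le(X_{t_0+t}^s-\Lambda)_+-\sum_u\chi_u^s\zeta_u^s .$$
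By (3), the first term is at most $\max_{t_0\le u\le t_0+t}\sum_{u'=u}^{t_0+t-1}\zeta_{u'}^s$. Split both sums into martingale and drift parts. Doob's inequality and Lemma 2(c) give
$$(A-\Lambda)\,\mathbb E_{t_0}K^s\le C\sqrt t+2\,\mathbb E_{t_0}\sum_u|b_u^s|.$$
Summing over slots proves (a). The stated bound on $D$ follows from $|b_u|\le C\mu$.

**(b)** A launch is determined by $\ell$ increments, so the first claim is Lemma 2(a). At least $d-k\ge cm$ coordinates are zero at each time, and each launch yields its own climb within $\ell$ steps. The second claim now follows from (a).

**(c)** On $\mathcal G$, the first climb of an excursion from zero ends a launch. Any other climb requires the coordinate to finish a descent at a magnitude in $(0,\Lambda]$ and then reach $A$ without being dropped. By (G2), this takes at most $\ell$ steps.

Under $Q$, the coordinate follows a free Gaussian walk until it is dropped. When this walk first crosses zero, its overshoot is stochastically dominated by $|g|$ with $g\sim\mathcal N(0,1)$, by log-concavity of the Gaussian tail. Optional stopping shows that it reaches $A$ before crossing zero with probability at most $(\Lambda+1)/A$. The overshoot exceeds $\log\Lambda$ with probability $o(1)$, and otherwise (G3) drops the coordinate.

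By Lemma 2(a), each descent is thus followed by such a climb with conditional probability $o(1)$. Summing over descents proves (c). ∎

### A.4 Proof of Theorem 1

The total variation bound for shifted Gaussians gives $J(W,\Sigma)\le J_0+H|\Sigma^{-1/2}W|$. Write $s_{\min}(V)$ for the $p$-th singular value of $V$. By Lemma 1, blindness follows from either $P(W_T=0)\to1$ or $|W_T|/s_{\min}(V_T)\to0$ in probability. Both statements are scale invariant, so we work with $\Theta_T=(\hat W,\hat V)$.

**(a)** Fix $\varepsilon\in(0,1)$. We argue under $Q$ and discard events of probability $e^{-c_\varepsilon k}$. Since $k\ge m^{2/3}$, unions of polynomially many such events are allowed.

Each coordinate equals the sum of its increments since it was last zero. The Gaussian maximal inequality therefore gives $\|\Theta_T\|_\infty\le\varepsilon\sqrt{kT}$.

By (3), $X_T^s\ge\sum_{t<T}\zeta_t^s$. These sums are independent $\mathcal N(0,T)$ variables, so at least $k/8$ entries have magnitude at least $\sqrt T$. Given the magnitudes, the positions and signs of all entries are uniformly random. By hypergeometric tail bounds, each row of $\hat V$ contains at least $ck$ of these large entries.

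Given a unit vector $e\in\mathbb R^p$, choose a row $i$ with $|e_i|\ge p^{-1/2}$. Each column $v$ with a large entry in row $i$ has $|\langle e,v\rangle|\ge\sqrt{T/p}$ with probability at least $1/2$ over its signs, independently across columns. Hence $|\hat V^\top e|\ge c\sqrt{kT}$.

Apply this on a $1/m$-net of the sphere in $\mathbb R^p$. Since $|\hat V|\le k\sqrt T$, we obtain $s_{\min}(\hat V)\ge c\sqrt{kT}$, with $c$ independent of $\varepsilon$. Thus $|\hat W|/s_{\min}(\hat V)\le C\varepsilon$.

By Lemma 2(b), the discarded events have $P$-probability at most $e^{C\lambda-c_\varepsilon k/2}+o(1)$. This tends to zero because $\lambda=o(k)$.

**(b)** Fix a relevant coordinate $j$. Lemma 3(b,c) with $t=T+\ell$ bounds its expected number of climbs up to time $T$ by
$$\frac{C}{\mu A}\cdot\frac{k\sqrt{\lambda+1}+(\lambda+1)\sqrt k}{m}=o\Big(\frac1{\mu A}\Big).\tag{4}$$
Here we used $\mu^2\ell\le1$, $\lambda=o(m/\sqrt k)$ and $k\le m^{2/3}$.

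Let $f(x)=x-C_1\mu x^2$. For a large constant $C_1$ and $0\le x\le1/(2C_1\mu)$, Lemma 2(c) gives
$$\mathbb E_uf(x+\zeta_u^s)-f(x)\le C\mu-C_1\mu/2\le0.$$
On the same range, $f(x)\ge x/2$. Fix $\varepsilon\le1/(4C_1)$. A descent starts below $2A$, so by optional stopping it reaches $\varepsilon/\mu$ with probability at most $4\mu A/\varepsilon$. Together with (4), this gives
$$P\Big(\max_{t\le T}|\Theta_{t,j}|\ge\varepsilon/\mu\Big)\to0 .$$

Condition on the state at $t_1=\max\{0,T-\lceil\mu^{-2}\rceil\}$, and suppose that $|\Theta_{t_1,j}|<\varepsilon/\mu$. Under $Q$, coordinate $j$ is zero at some time in $[t_1,T]$ with probability at least $1-\varepsilon-o(1)$. This is immediate if $t_1=0$. Otherwise it follows from Donsker's theorem, the overshoot bound of A.3 and (G3).

Once it is zero, $j$ is exchangeable with all the zero coordinates, of which there are at least $d-k$. It is therefore nonzero at time $T$ with probability at most $k/(d-k)=o(1)$. Lemma 2(b), applied from $t_1$, now gives $\limsup P(\Theta_{T,j}\ne0)\le C\sqrt\varepsilon$. Let $\varepsilon\to0$ and take a union bound over the $pr$ relevant coordinates. ∎

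### A.5 Proof of Theorem 2

The hypotheses give
$$k\ll\lambda\ll k^2,\qquad k\sqrt\lambda\gg m .$$
With rounded scores, $b_t=\sigma_0\mu\nabla F_\sigma(\theta_t)$ and $\nu=\tau/(\sigma_0\mu T)$. Each $\xi_{t,i}-b_{t,i}$ is conditionally sub-Gaussian with a constant parameter, since it is a normalized sum of independent centered sub-Gaussian terms. We run the process for $2T$ steps. At negligible cost we add to $\mathcal G$ the condition

- **(G4)** $\big|\sum_{u'=u}^{t-1}(\xi_{u',i}-b_{u',i})\big|\le\Lambda\sqrt{t-u}$ for all $i$ and all $u<t$.

Put $N=k\sqrt T/A$. Then $k=o(N)$ and $1/(\mu A)=o(N/m)$.

#### Step 1: The irrelevant weights stay small

Let $Y_t^s$, $\tilde\zeta_t^s$ and $\tilde b_t^s$ equal $X_t^s$, $\zeta_t^s$ and $b_t^s$ when the occupant is irrelevant, and zero otherwise. On $\mathcal G$, (3) gives $Y^s_{t+1}\le\max\{Y^s_t+\tilde\zeta^s_t,\Lambda\}$. Hence
$$\max_{u\le t}Y_u^s\le\Lambda+2\max_{u\le2T}\Big|\sum_{u'<u}(\tilde\zeta_{u'}^s-\tilde b_{u'}^s)\Big|+\sum_{u<t}|\tilde b_u^s|.$$

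For $q\ge2$, write $\|Y\|_q=(\mathbb E[\mathbf 1_{\mathcal G}\,k^{-1}\sum_s|Y^s|^q])^{1/q}$. The martingale term has norm at most $C\sqrt{qT}$. By Lemma 1, $|\tilde b_u^s|$ is at most $C/T$ times the sum of $Y_u^{s'}$ over the slots in the same column, of which there are at most $p$. Thus $\|\tilde b_u\|_q\le(C/T)\|Y_u\|_q$. Gronwall's inequality gives, with $C$ independent of $q$,
$$\Big\|\max_{t\le2T}Y_t\Big\|_q\le C\sqrt{qT},\qquad \|\tilde b_t\|_q\le C\sqrt{q/T}.\tag{5}$$
In particular, $\max_t|V_t|^2=O_P(\nu^2kT)=O_P(k/\lambda)=o_P(1)$.

The total absolute drift of relevant occupants is at most $C\mu T=C\sqrt{\lambda T}=o(k\sqrt T)$. Hence $D\le Ck\sqrt T$ over the whole run. Lemma 3 gives
$$\mathbb E[\text{number of climbs}]\le CN,\qquad \sum_{t\le T}\mathbb E\pi_t\le CN/m.\tag{6}$$

#### Step 2: Every long window offers many vacancies

**Claim.** *For all $\eta_0,\varepsilon>0$ there is $c>0$ such that every deterministic window $I\subset[0,T]$ of length at least $\eta_0T$ satisfies*
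$$P\Big(\sum_{t\in I}\pi_t<cN/m\Big)\le3\varepsilon+o(1).\tag{7}$$

Shrink the window to $[t_1,t_2]$, of length $\lfloor\eta T\rfloor$, where $\eta\le\eta_0$ is chosen below. Let $K^s$ count the climbs of slot $s$ in it.

On $\mathcal G$, the window meets at most $K^s+1$ descents of the slot. In each of them, the change of $X^s$ exceeds $\sum\zeta^s$ by at most $\Lambda$. It also meets at most $K^s+1$ stretches outside descents. Each of those lasts at most $\ell$ steps and raises $X^s$ by at most $A+\Lambda$. Therefore
$$0\le X_{t_2}^s\le X_{t_1}^s+\sum_u\chi_u^s\zeta_u^s+2A(K^s+1).$$
By Cauchy–Schwarz and (6),
$$\mathbb E\sum_s\Big|\sum_u(1-\chi_u^s)(\zeta_u^s-b_u^s)\Big|\le C\sqrt{k\ell N}=o(k\sqrt T),$$
because $\ell N\le kT/\sqrt\lambda$.

Put $Z^s=\sum_u(\zeta_u^s-b_u^s)$ and $D^s=\sum_u|\tilde b_u^s|$, with sums over the window. Absorbing the drift of relevant occupants into an error $e^s\ge0$, we obtain
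$$2A(K^s+1)\ge-Z^s-X_{t_1}^s-D^s-e^s,\qquad \sum_se^s=o_P(k\sqrt T).\tag{8}$$

We now find many slots for which the right side is large.

1. By (5), there is an $L$, independent of $\eta$, such that at least half of the slots have $X_{t_1}^s\le L\sqrt T$, with probability at least $1-\varepsilon-o(1)$.

2. Condition on the state at $t_1$. By Lemma 2(c), the increments of $(Z^s,Z^{s'})$, for $s\neq s'$, have conditional covariance $I_2+O(\mu)$ and bounded fourth moments. By the martingale central limit theorem, $(Z^s,Z^{s'})/\sqrt{\eta T}$ tends to a standard Gaussian pair, uniformly in the state and the slots. Let $\omega=\Phi(-(L+2)/\sqrt\eta)$, where $\Phi$ is the normal distribution function. By Chebyshev's inequality, with probability $1-o(1)$, at least $\omega k/3$ of the slots in item 1 have $Z^s\le-(L+2)\sqrt T$.

3. By (5), the family $(D^s)_s$ has $q$-norm at most $C\eta\sqrt{qT}$. Taking $q$ to be a small multiple of $\eta^{-2}$ shows that the expected fraction of slots with $D^s>\sqrt T$ is at most $e^{-c/\eta^2}$. Since $\omega\ge e^{-C_L/\eta}$, this is at most $\varepsilon\omega/6$ for small $\eta$. So, except with probability $\varepsilon+o(1)$, there are at most $\omega k/6$ such slots.

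At least $\omega k/6$ slots remain. Summing (8) over them shows that the window contains at least $\omega N/13$ climbs, with probability at least $1-2\varepsilon-o(1)$.

By Lemma 3(c) and (6), only $o_P(N)$ of these climbs do not end a launch. At most $k$ end a launch made before $t_1$. With the same probability bound, at least $\omega N/14$ launches therefore occur in the window.

Finally, count the launches at those times $t$ for which $\sum_{u=t_1}^t\pi_u<cN/m$. This condition is known at time $t$, so by Lemma 3(b) their expected number is at most $CcN$. On the event in (7), all launches in the window are counted. Markov's inequality with $c$ small proves the claim.

#### Step 3: A relevant weight with nonzero gradient leaves zero

Fix a relevant coordinate $j$, constants $\gamma,\eta>0$, and three consecutive windows $I_1,I_2,I_3\subset[0,T]$ of length $T'=\lfloor\eta T\rfloor$. Let $\mathcal B$ be the event that $\mathcal G$ holds and that, throughout the three windows,
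$$b_{t,j}\ge\gamma\mu,\qquad |\Theta_{t,j}|\le\gamma\mu T'/8 .$$
We show that $P(\mathcal B)\to0$. The case of negative drift is symmetric.

*Excursions on $\mathcal B$ are short.* If $j$ is nonzero throughout a subinterval $(u,t]$ of the three windows, then (G4) gives
$$\Theta_{t,j}-\Theta_{u,j}\ge\gamma\mu(t-u)-\Lambda\sqrt{t-u}\ge\frac{\gamma\mu(t-u)}2-\frac{\Lambda^2}{2\gamma\mu}.\tag{9}$$
Note that $\Lambda^3/\mu=o(\mu T)$. Hence $j$ is zero somewhere in $I_1$, since otherwise (9) contradicts the bound on $|\Theta_{t,j}|$.

Also $\Theta_{t,j}<\Lambda^3/\mu$ on $I_1\cup I_2$. From that height, (9) and (G1) would inductively keep the coordinate above $\Lambda$, and it would violate the same bound after $T'$ steps.

Applying (9) from the last zero of $j$ shows that every $t\in I_2$ is at most $\Lambda^4/\mu^2$ steps after such a zero.

Now split $\sum_{t\in I_2}\pi_t=\Pi_0+\Pi_1+\Pi_2$ according to three cases.

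*$\Pi_0$: coordinate $j$ is zero at time $t$.* Let
$$\varphi(x)=1-e^{-\beta(x-\Lambda)_+},$$
where $\beta$ is a small constant multiple of $\gamma\mu$. Whenever $b_{t,j}\ge\gamma\mu$, the sub-Gaussian bound gives $\mathbb E_te^{-\beta\xi_{t,j}}\le1$.

At such times $\varphi(\Theta_{t,j})$ has nonnegative expected increment, up to a negligible error. This is trivial if $\Theta_{t,j}\le\Lambda$. Otherwise it follows from (G1), which gives
$$\varphi(\Theta_{t+1,j})=\varphi(\Theta_{t,j}+\xi_{t,j})\ge1-e^{-\beta(\Theta_{t,j}+\xi_{t,j}-\Lambda)}.$$

Follow $\varphi(\Theta_{t,j})$ through $I_2$, and stop at the first time with $b_{t,j}<\gamma\mu$. A *trial* runs from a zero of $j$ until its next zero or its arrival at magnitude $A$. Whether a step belongs to a trial is known before that step, so the steps outside trials contribute a nonnegative expectation.

Over any trial, even an unfinished one, the net change of $\varphi$ is nonnegative. Over a completed positive launch it is at least $c\mu A$. Since $0\le\varphi\le1$ and at most one launch is unfinished, the expected number of positive launches before stopping is at most $C/(\mu A)$. By Lemma 3(b),
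$$\mathbb E[\Pi_0\mathbf 1_{\mathcal B}]\le C/(\mu A)=o(N/m).$$

*$\Pi_1$: coordinate $j$ is nonzero at $t$ but was zero during $[t-\ell,t)$.* Call this event $\mathcal A_t$, and condition on the state at $t-\ell$. Under $Q$, at the first such zero, $j$ is exchangeable with all the zero coordinates. There are at least $d-k$ of them, and at most $k$ are nonzero at time $t$. Since $\pi_t$ is permutation invariant,
$$\mathbb E_Q[\pi_t\mathbf 1_{\mathcal A_t}]\le\frac k{d-k}\,\mathbb E_Q\pi_t .$$
Apply Lemma 2(a) to both sides and sum using (6). This gives $\mathbb E\Pi_1\le C(k/m)(N/m)=o(N/m)$.

*$\Pi_2$: coordinate $j$ is nonzero throughout $[t-\ell,t]$.* On $\mathcal B$, by (G2), the last zero $u$ of $j$ is a launch, and $u+\ell\le t\le u+\Lambda^4/\mu^2$. Whether $j$ launched at $u$ is known at time $u+\ell$. Lemma 3(b), with the general bound on $D$, gives
$$\sum_{u+\ell\le t\le u+\Lambda^4/\mu^2}\mathbb E_{u+\ell}\,\pi_t\le Ck\Lambda^9/m=o(1).$$
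By (6), the expected number of launches of $j$ is $O(N/m)$. Thus $\mathbb E[\Pi_2\mathbf 1_{\mathcal B}]=o(N/m)$.

Altogether, $\mathbb E[\mathbf 1_{\mathcal B}\sum_{t\in I_2}\pi_t]=o(N/m)$. Together with (7), this forces $P(\mathcal B)\to0$.

#### Step 4: Identification of the limit

Interpolate the path $\alpha t\mapsto W_t$ linearly. On $\mathcal G$, a relevant coordinate satisfies
$$|\Theta_{t,j}-\Theta_{u,j}|\le C\mu(t-u)+3\Lambda\sqrt T .$$
To see this, use (G4) up to its first drop and after its last zero, and recall that a dropped entry has magnitude at most $\Lambda$.

Since $\nu\Lambda\sqrt T=O(\Lambda/\sqrt\lambda)\to0$, the paths are tight, and every limit $w$ is Lipschitz with $w(0)=0$. Put $g=\nabla_WJ(w,\sigma_0^2I)$, a continuous function of time. By (G4), Step 1 and Lemma 1, we have $w_j'=g_j$ on every interval where $w_j\ne0$.

Almost surely, there is no interval on which $w_j=0$ and $g_j\ne0$. Otherwise, on some rational interval and for some rational $\gamma>0$, we would have $w_j=0$ and, say, $\sigma_0g_j>2\gamma$. Consider the open set of paths that satisfy this inequality and have $|w_j|$ below a sufficiently small constant on that interval. By Step 1 and Lemma 1, a discrete path in this set implies the event $\mathcal B$ of Step 3, up to probability $o(1)$. By the portmanteau theorem, the set has limiting probability zero.

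A Lipschitz function has derivative zero almost everywhere on its zero set. Near a time with $g_j\neq0$, the function $w_j$ is therefore monotone. Its zero set there is an interval, and hence at most one point. Where $g_j=0$, we have $w_j'=0$ almost everywhere, whether or not $w_j$ vanishes.

Thus $w'=g$ almost everywhere. The vector field is Lipschitz, so $w=\bar W$. With the bound on $V_t$ from Step 1, the theorem follows. ∎

### A.6 Proofs of Theorem 3 and Proposition 1

**Theorem 3(a).** By Doob's inequality, the accumulated noise $\nu\sum_{u<t}(\xi_u-b_u)$ has expected maximal squared norm at most $4\nu^2dT=O(m^2/M)\to0$. By Lemma 1, $\nabla F_\sigma$ is $C$-Lipschitz, and at $(W,0)$ it equals $(\nabla_WJ(W,\sigma_0^2I),0)+O(m^{-1/2})$. Gronwall's inequality gives tracking.

**Theorem 3(b).** Since $k\ge pr$, a relevant entry can be dropped only if an irrelevant entry at least as large is kept. For fixed $k$ this gives
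$$|\operatorname{trunc}((W,V),k)-(W,0)|\le C\|V\|_\infty,\tag{10}$$
where $\|V\|_\infty$ is the largest magnitude of an entry.

First fix $T$. The noise in each update has sup norm $O_P(\nu\sqrt{\log m})=O_P(\sqrt{m\log m/n})=o_P(1)$. By Lemma 1, (10) and induction on $t$, we get $V_t\to0$, and $W_t$ converges to the Euler iterate of the flow with step $\tau/T$. The Euler error is $O(1/T)$, so a diagonal choice of $T\to\infty$ gives tracking.

**Theorem 3(c).** By the sub-Gaussian maximal inequality, the accumulated noise has sup norm $O_P(\nu\sqrt{T\log m})=O_P(\sqrt{m\log m/M})=o_P(1)$, uniformly in time. The column bound of Lemma 1 and Gronwall's inequality give $\max_t\|\tilde V_t\|_\infty=o_P(1)$. By (10), $\theta_t=(\tilde W_t,0)+o_P(1)$ uniformly. A second application of Gronwall's inequality, to $\tilde W_t$, gives tracking. ∎

**Proposition 1.** Let $S$ list the relevant columns of $\theta\in\mathbb R^{p\times(r+m)}$. Put $\bar\theta=(\theta\theta^\top)^{-1/2}\theta$, working on the range of $\theta$, and let $l(\theta)=|\bar\theta_S|^2$. Since $|\bar\theta|^2\le p$, we have $\mathbb E_S\,l(\theta)\le pr/m$ for every fixed $\theta$.

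In these whitened coordinates, the action has law $\mathcal N(\bar\theta_Sx,\ I-\bar\theta_S\bar\theta_S^\top)$. Consider a reference experiment in which it has law $\mathcal N(0,I)$. The reference transcript is independent of $S$. When $l(\theta)\le1/2$, the Kullback–Leibler divergence of a reference episode with respect to a true one is at most $Cl(\theta)$.

Modify the true experiment so that it uses the reference law whenever $l(\theta)>1/2$. By the chain rule and Pinsker's inequality, its joint law with $S$ is within $O(\sqrt{M/m})$ of the reference in total variation. Under the reference, some query has $l>1/2$ with probability $O(M/m)$. Hence the true and reference experiments are at total variation distance $o(1)$.

The output therefore has $l(\theta)=o_P(1)$. On $\{l(\theta)\le1/2\}$, Pinsker's inequality gives
$$F(\theta)\le J(0,\theta\theta^\top)+C\sqrt{l(\theta)}\le J_0+o_P(1).\qquad∎$$
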